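# A six-vertex Bayesian network whose VC dimension encodes the extremal girth problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete Markov network on a non-complete graph, the Vapnik–Chervonenkis (VC) dimension and the Euclidean dimension of the induced concept class equal the dimension of a toric ideal, which is a polynomial in the numbers of levels. We show that no formula of this kind extends to Bayesian networks. We give one directed acyclic graph on six vertices, with $n,n,d,2,2,2$ levels, whose VC dimension is $(6d-1)n^2+\tau(n,d)$. The lower-order term $\tau(n,d)$ is governed by the largest girth of a bipartite graph with $n+n$ vertices and about $2^d$ edges. As a consequence, each case of the Erdős girth conjecture is equivalent to a lower bound on the VC dimension of this network. Unconditionally, this VC dimension satisfies no polynomial relation with $n$ and $d$. Both dimensions attain the toric upper bound up to a threshold $n=(2+o(1))2^{d/2}$ and not beyond it, so neither is piecewise quasi-polynomial.

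**Keywords:** Bayesian networks; Euclidean dimension; Girth; Toric ideal; Vapnik–Chervonenkis dimension

## 1. Introduction

A graphical model becomes a binary classifier when one fits a distribution to each class and compares the two likelihoods. The decision rules obtained in this way form the concept class induced by the model. Its VC dimension controls how much data is needed for learning. Its Euclidean dimension, a version of sign rank [1], is the least number of features with which linear classifiers can reproduce all the rules.

Nakamura et al. [10] bounded the Euclidean dimension for Bayesian networks on binary variables within a factor of two, and found it exactly in several cases. Wocjan et al. [12] used VC bounds to estimate sample sizes for sparse networks. Explicit formulas for networks without V-structures are due to Yang and Wu [13] and Varando et al. [11]. Yang and Wu [14] also treated small binary networks with V-structures.

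The closest work is that of Li and Yang [9], which builds on the toric description of graphical models [7]. They proved that, for every non-complete discrete Markov network, both dimensions equal the dimension of the associated toric ideal. For Bayesian networks they proved that this number is an upper bound. They asked whether the two values can be obtained from the dimension of the model and how they can be calculated, and they noted that the available ideals do not do this for general Bayesian networks.

For a fixed graph, the dimension of the model and the dimension of the toric ideal are polynomials in the numbers of levels. One might hope that V-structures only call for a better ideal, or for a correction term of the same kind. We show that this hope fails on six vertices. Our network has a VC dimension that is not an algebraic function of the levels. Moreover, its values determine, up to a constant factor, how many edges a graph of any prescribed girth can have. We know of no earlier fixed network for which either phenomenon has been shown.

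Section 2 fixes notation and defines the network. Section 3 states the main results, and Section 4 proves them. Section 5 applies them to the girth conjecture. Section 6 discusses their scope.

## 2. Preliminaries

### 2.1. Bayesian networks and concept classes

Let $G$ be a directed acyclic graph whose vertices $X_i$ are variables with $d_i\ge2$ levels, and let $\mathcal X$ be the set of joint states. The positive distributions of the Bayesian network $\mathcal N$ on $G$ are the products $P(x)=\prod_iP_i(x_i\mid x_{pa(i)})$ of positive conditional probability tables. The concept class $\mathcal C_{\mathcal N}$ consists of the functions $\operatorname{sign}\log(P/Q)$, where $P$ and $Q$ are such distributions and $\operatorname{sign}(0)=1$.

A set $S\subseteq\mathcal X$ is *shattered* if every labelling $S\to\{\pm1\}$ is the restriction of a concept. The largest size of a shattered set is $\operatorname{VCdim}(\mathcal C_{\mathcal N})$. The Euclidean dimension $\operatorname{Edim}(\mathcal C_{\mathcal N})$ is the least dimension of a linear space of real functions on $\mathcal X$ whose signs include all the concepts.

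### 2.2. The toric bound

Let $L$ be the space of all sums $\sum_i f_i(x_i,x_{pa(i)})$. It is the row space of the matrix $A(G)$ that defines the toric ideal $I_{A(G)}$. Since $L$ contains every $\log(P/Q)$, we have [9,10]
$$\operatorname{VCdim}(\mathcal C_{\mathcal N})\le\operatorname{Edim}(\mathcal C_{\mathcal N})\le\dim L=\dim(I_{A(G)}).\tag{1}$$
The right side equals $\sum_J\prod_{i\in J}(d_i-1)$, where $J$ runs over the sets contained in some $\{i\}\cup pa(i)$. The same formula holds for Markov networks, with cliques in place of these sets [8].

### 2.3. Cycles and girth

We identify $[n]^2$ with the edge set of the complete bipartite graph $K_{n,n}$, whose vertices we call rows and columns. For $T\subseteq[n]^2$, let $\nu(T)$ be the largest number of pairwise edge-disjoint cycles in $T$.

For $k\ge1$, let $\operatorname{ex}_k(n)$ be the largest size of a set $T\subseteq[n]^2$ with no cycle of length at most $2k$, that is, with girth at least $2k+2$. Thus $\operatorname{ex}_1(n)=n^2$. For each fixed $k$,
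$$\operatorname{ex}_k(n)=O(n^{1+1/k})\tag{2}$$
by [3].

The Erdős girth conjecture [4] for $k$ asserts that $\operatorname{ex}_k(n)=\Omega(n^{1+1/k})$. This bipartite form is equivalent to the usual one, because every graph has a bipartite subgraph with at least half its edges. The conjecture is trivial for $k=1$. For $k=2,3,5$ it follows from projective planes, generalized quadrangles and generalized hexagons [2,6]. We are not aware of a proof for any other $k$, and none of our proofs depends on its status.

### 2.4. The network

Fix $n,d\ge2$. The network $\mathcal N(n,d)$ is given in Table 1. Its graph $G$ does not depend on $n$ or $d$. We write $\mathcal C_{n,d}$ for its concept class.

**Table 1.** The network $\mathcal N(n,d)$.

| Vertex | State | Parents |
|---|---|---|
| $X_1$ | $a\in[n]$ | none |
| $X_2$ | $b\in[n]$ | none |
| $X_3$ | $v\in[d]$ | $X_1,X_2$ |
| $X_4$ | $z\in\{\pm1\}$ | $X_3$ |
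| $X_5$ | $w\in\{\pm1\}$ | $X_1,X_2,X_3,X_4$ |
| $X_6$ | $y\in\{\pm1\}$ | $X_1,X_2,X_3,X_5$ |

Write $e=(a,b)$, $u=(e,v)$ and $U=[n]^2\times[d]$. The eight states with a given $u$ form a *fibre*. The four states with a given $(u,w)$ form a *block*.

No vertex has both $X_4$ and $X_6$ among itself and its parents. Hence $L$ consists exactly of the functions that have the form $\xi_z-t_y$ on every block, with the four numbers $\xi_\pm,t_\pm$ chosen separately for each block. There are $2dn^2$ blocks, and each contributes three dimensions. Therefore
$$\dim(I_{A(G)})=6dn^2 .$$

## 3. Main result

Define $\tau(n,d)$ by
$$\operatorname{VCdim}(\mathcal C_{n,d})=(6d-1)n^2+\tau(n,d).$$

**Theorem 3.1.** *For all $n,d\ge2$ and all $k\ge1$,*
$$\min\left\{\operatorname{ex}_k(n),\ \left\lfloor\frac{(2k+2)\,2^d}{1+18(k+1)/\sqrt d}\right\rfloor\right\}\ \le\ \tau(n,d)\ \le\ \operatorname{ex}_k(n)+2k\,(2^d-1).$$

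The lower bound for $k$ and the upper bound for $k+1$ together give the following sharp estimate.

**Corollary 3.1.** *Fix $k\ge1$. Along any sequence of pairs $(n,d)$ with $d\to\infty$, $(2k+2)2^d\le\operatorname{ex}_k(n)$ and $\operatorname{ex}_{k+1}(n)=o(2^d)$, we have*
$$\tau(n,d)=(2k+2+o(1))\,2^d .$$

In this range, then, $\tau(n,d)/2^d$ tends to the best girth available at about $2^d$ edges.

**Example 3.1.** Fix $\theta$, put $d=\lfloor\theta\log_2n\rfloor$, and let $n\to\infty$. Corollary 3.1 and the results recalled in Section 2.3 give these limits.

| Range of $\theta$ | Limit of $\tau(n,d)/2^d$ |
|---|---|
| $3/2<\theta<2$ | $4$ |
| $4/3<\theta<3/2$ | $6$ |
| $5/4<\theta<4/3$ | $8$ |
| $6/5<\theta<5/4$ | $10$, if the girth conjecture holds for $k=4$ |
| $7/6<\theta<6/5$ | $12$ |

The next theorem locates the levels for which the toric bound is attained.

**Theorem 3.2.** *Let $n,d\ge2$. Then $\operatorname{Edim}(\mathcal C_{n,d})=\dim(I_{A(G)})$ if and only if $\operatorname{VCdim}(\mathcal C_{n,d})=\dim(I_{A(G)})$. These equalities hold if*
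$$n^2<2^{d+1}\qquad\text{or}\qquad n^2\,(1+36/\sqrt d)\le2^{d+2},$$
*and they fail if $\lfloor n/2\rfloor^2\ge2^d$.*

Call a function of $(n,d)$ *piecewise quasi-polynomial* if it is a polynomial on each part of a finite partition of its domain, where the parts are defined by finitely many polynomial inequalities and congruences with fixed moduli. This covers formulas made from polynomials, maxima, minima and parity cases.

**Corollary 3.2.**

(a) *No nonzero real polynomial $\Phi$ satisfies $\Phi(n,d,\operatorname{VCdim}(\mathcal C_{n,d}))=0$ for all $n,d\ge2$.*

(b) *Neither $\operatorname{VCdim}(\mathcal C_{n,d})$ nor $\operatorname{Edim}(\mathcal C_{n,d})$ is piecewise quasi-polynomial.*

## 4. Proof of Theorem 3.1 and related results

We first express $\tau(n,d)$ exactly as the largest size of a subgraph of $K_{n,n}$ on which certain systems of inequalities are solvable. We then compare this property with $\nu(T)<2^d$. Throughout, $M$ denotes a positive number that is sufficiently large in terms of the quantities already chosen.

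### 4.1. The cone of log-likelihood ratios

Call a real vector *balanced* if its least entry is $\le0$ and its greatest entry is $\ge0$. A *head* is a function
$$F(u,z)=\alpha(a)+\beta(b)+\gamma(e,v)+h(v,z)$$
in which $\alpha$, $\beta$, every $\gamma(e,\cdot)$ and every $h(v,\cdot)$ are balanced. Let $K\subseteq L$ be the set of functions
$$f(u,z,w,y)=F(u,z)+p(u,z,w)+q(u,w,y),\tag{3}$$
where $F$ is a head and every $p(u,z,\cdot)$ and $q(u,w,\cdot)$ is balanced. We call all these balanced vectors the *local vectors* of $f$. Note that $K=-K$. Writing the log-likelihood ratio as a sum of local terms is standard [10,11]. The next lemma disposes of ties.

**Lemma 4.1.** *Every concept other than the constant $+1$ is the sign of a nowhere vanishing $f\in K$. A set $S$ is shattered if and only if, for every labelling $c$ of $S$, some $f\in K$ satisfies $c(x)f(x)>0$ on $S$.*

**Proof.** A vector $(r_j)$ is the logarithm of the ratio of two positive probability vectors exactly when $\sum_j\pi_j\exp(r_j)=1$ for some positive probability vector $\pi$. This happens exactly when $r$ is zero or has entries of both signs. So the functions $\log(P/Q)$ form the set $K_0\subseteq K$ of sums (3) whose local vectors are all of this kind. The set $K_0$ is dense in $K$, and strict inequalities survive small perturbations. This proves the "if" part.

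For $x^*\in\mathcal X$, put $g(x)=\sum_{i=1}^6g_i(x_i)$, where $g_i(x_i^*)=-1$ and $g_i=6$ elsewhere. Then $g\in K_0$, and $g>0$ away from $x^*$. Suppose that $f\in K_0$ and $f(x^*)\ne0$. For small $\varepsilon>0$, every local vector of $f+\varepsilon g$ has entries of both signs. Moreover, $f+\varepsilon g$ vanishes nowhere and defines the same concept as $f$. This proves the first assertion.

It also proves the "only if" part for every labelling that takes the value $-1$. A shattered set $S$ is not all of $\mathcal X$, because $P<Q$ cannot hold everywhere. So the all-positive labelling is realized by $g$ with $x^*\notin S$. □

### 4.2. Eliminating the last two variables

Fix a fibre and write $F_z=F(u,z)$. On its block $w$, the function (3) has the form $\xi^w_z-t^w_y$, with $\xi_z^w=F_z+p(u,z,w)$ and $t_y^w=-q(u,w,y)$. The conditions on $p$ and $q$ say exactly that

- each $t^w=(t^w_+,t^w_-)$ is balanced, and
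- each $F_z$ lies weakly between $\xi^+_z$ and $\xi^-_z$.

Say that $(F_+,F_-)$ *allows* a labelling of a subset of the fibre if some such numbers realize it with strict signs.

**Lemma 4.2.**

(a) *There is a set of five points in the fibre all of whose labellings are allowed by every $(F_+,F_-)$.*

(b) *There is a set of six points in the fibre with the following property. For each of its labellings there are $z,s\in\{\pm1\}$ such that the labelling is allowed whenever $sF_z>0$.*

(c) *Take any set with three points in each of the two blocks, and any $z,s\in\{\pm1\}$. Some labelling of this set is allowed only if $sF_z>0$.*

**Proof.** For (b), take the points $(z,y)=(+,+),(+,-),(-,-)$ in each block. Consider one block, drop the index $w$, and suppose that $(+,-)$ has label $+1$. Define two sets of pairs $\xi=(\xi_+,\xi_-)$:
$$\Omega_1=\{\xi_+>\max(0,\xi_-)\},\qquad \Omega_2=\{\xi_-<\min(0,\xi_+)\}.$$

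If $(+,+)$ has label $+1$, then every $\xi\in\Omega_1$ can be used. Take $t_+=0$. Take $t_-<\xi_-$ if $(-,-)$ has label $+1$, and $\xi_-<t_-<\xi_+$ otherwise.

If $(+,+)$ has label $-1$, then every $\xi\in\Omega_2$ can be used. Take $t_+>\max(0,\xi_+)$. Take $t_-<\xi_-$ if $(-,-)$ has label $+1$, and $\xi_-<t_-<\min(0,\xi_+)$ otherwise.

If instead $(+,-)$ has label $-1$, negating everything shows that all of $-\Omega_1$ or all of $-\Omega_2$ can be used.

It remains to choose a usable $\xi$ in each block so that $(F_+,F_-)$ lies between the two choices in both coordinates. If the two points $(+,-)$ have different labels, then $(M,-M)$ and $(-M,M)$ work for every $(F_+,F_-)$. If both have label $+1$, choose as follows.

| Usable sets | Choices of $\xi$ | Condition needed |
|---|---|---|
| $\Omega_1,\Omega_2$ | $(2M,M),\ (-M,-2M)$ | none |
| $\Omega_1,\Omega_1$ | $(2M,M),\ (F_+,-M)$ | $F_+>0$ |
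| $\Omega_2,\Omega_2$ | $(-M,-2M),\ (M,F_-)$ | $F_-<0$ |

If both have label $-1$, negate. This proves (b).

For (a), delete one of the two points $(+,-)$. Any labelling of the other five points extends to one in which these two points have different labels. Such a labelling is always allowed.

For (c), regard the point $(z',y)$ of a block as an edge joining the nodes $\xi_{z'}$ and $t_y$. Its label prescribes which of the two numbers is larger. Three points form a spanning tree on the four nodes. For $s=1$, label them so that the numbers decrease along every path leading away from $\xi_z$. This forces $\xi^w_z>\max(t_+^w,t_-^w)\ge0$ in both blocks, and hence $F_z>0$. For $s=-1$, negate. □

A *demand* on $R\subseteq U$ is a choice of $z_u,s_u\in\{\pm1\}$ for each $u\in R$. A head $F$ *meets* the demand if $s_uF(u,z_u)>0$ for all $u\in R$. Call $R$ *robust* if every demand on it is met by some head.

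**Lemma 4.3.** $\operatorname{VCdim}(\mathcal C_{n,d})=5dn^2+\max\{|R|:R\text{ is robust}\}$.

**Proof.** Let $S$ be shattered. Since $\sum_{z,y}zy(\xi_z-t_y)=0$, the labelling $zy$ of a whole block cannot be realized strictly. By Lemma 4.1, $S$ has at most three points in each block. Let $R$ be the set of $u$ whose fibre contains six points of $S$, so that $|S|\le5dn^2+|R|$. Given a demand on $R$, label these fibres as in Lemma 4.2(c) and the rest of $S$ arbitrarily. The head of a function in $K$ that realizes this labelling strictly meets the demand. So $R$ is robust.

Conversely, let $R$ be robust. Take the six-point set of Lemma 4.2(b) in the fibres over $R$, and the five-point set of Lemma 4.2(a) in all other fibres. A labelling of this set determines a demand on $R$. A head meeting the demand allows the labelling in every fibre. Since $p$ and $q$ are chosen separately for each $u$, the set is shattered. □

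### 4.3. Reduction to subgraphs of $K_{n,n}$

Call $T\subseteq[n]^2$ *admissible* if, for every choice of $s_e\in\{\pm1\}$ and $\zeta_e\in\{\pm1\}^d$ for $e\in T$, there are balanced $\alpha$, $\beta$ and $h(1,\cdot),\dots,h(d,\cdot)$ such that
$$s_e\bigl(\alpha(a)+\beta(b)\bigr)+\max_{v\in[d]}\,s_e\,h\bigl(v,\zeta_e(v)\bigr)>0\qquad\text{for all }e=(a,b)\in T.\tag{4}$$

**Proposition 4.1.** $\tau(n,d)=\max\{|T|:T\text{ is admissible}\}$.

**Proof.** By Lemma 4.3, we must show that the largest robust set has size $(d-1)n^2+\max|T|$.

Let $R$ be robust, and put $T=\{e:\{e\}\times[d]\subseteq R\}$. Then $|R|\le(d-1)n^2+|T|$. Given $s_e$ and $\zeta_e$, take a head meeting a demand with $s_{(e,v)}=s_e$ and $z_{(e,v)}=\zeta_e(v)$ for $e\in T$. For each $e\in T$, some $v$ has $s_e\gamma(e,v)\le0$. The demand at this $(e,v)$ gives (4). So $T$ is admissible.

Conversely, let $T$ be admissible, and put $R=([n]^2\times[d-1])\cup(T\times\{d\})$. Extend a given demand on $R$ to $U$ so that $v\mapsto s_{(e,v)}$ is nonconstant for every $e\notin T$. Choose $\alpha,\beta,h$ satisfying (4) with $s_e=s_{(e,1)}$ and $\zeta_e(v)=z_{(e,v)}$.

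If $v\mapsto s_{(e,v)}$ is nonconstant, put $\gamma(e,v)=Ms_{(e,v)}$. Otherwise $e\in T$. In that case put $\gamma(e,v)=0$ at one index $v$ attaining the maximum in (4), and $\gamma(e,v)=Ms_e$ at the other indices. Every $\gamma(e,\cdot)$ is balanced, and the resulting head meets the demand. So $R$ is robust. □

### 4.4. Admissibility and edge-disjoint cycles

Given $s_e$ and $\zeta_e$, call $s_e\zeta_e\in\{\pm1\}^d$ the *colour* of $e$. Signs and colours can be prescribed independently. Let $T_\sigma$ be the set of edges of colour $\sigma$, and let $T_\sigma^+$ and $T_\sigma^-$ be its parts with $s_e=1$ and $s_e=-1$. Write $\sigma^i$ for $\sigma$ with its $i$th coordinate reversed. The colours $\sigma^1,\dots,\sigma^d$ are the *neighbours* of $\sigma$.

Orient $e=(a,b)$ from its row to its column if $s_e=1$, and the other way if $s_e=-1$. A cycle is then directed exactly when its signs alternate.

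**Lemma 4.4.** *If $T$ is admissible, then $\nu(T)<2^d$.*

**Proof.** Suppose that $T$ contains edge-disjoint cycles $C_\sigma$, one for each $\sigma\in\{\pm1\}^d$. Give $C_\sigma$ the colour $\sigma$ and alternating signs, and treat the other edges arbitrarily. Suppose that (4) holds.

Since $h(v,\cdot)$ is balanced, there is $\eta_v\in\{\pm1\}$ with $h(v,\eta_v)\le0\le h(v,-\eta_v)$. Every $e\in C_\eta$ has $\zeta_e=s_e\eta$, so $s_eh(v,\zeta_e(v))\le0$ for all $v$. Thus (4) gives $s_e(\alpha(a)+\beta(b))>0$ on $C_\eta$. But the signs alternate, so these numbers sum to zero over $C_\eta$. This is a contradiction. □

In the other direction, $h$ can take care of all edges except one colour class and parts of two neighbouring classes.

**Lemma 4.5.** *Fix signs and colours on $T$. Suppose that, for some colour $\sigma$ and some $i,j\in[d]$, possibly equal, the set*
$$H=T_\sigma\cup T^+_{\sigma^i}\cup T^-_{\sigma^j}$$
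*contains no directed cycle and is not all of $[n]^2$. Then (4) has a balanced solution.*

**Proof.** We first find balanced $\alpha,\beta$ with $s_e(\alpha(a)+\beta(b))>0$ on $H$.

Suppose that all edges of $H$ have the same sign $s$. Choose $(a^*,b^*)\notin H$. Put $\alpha(a^*)=\beta(b^*)=0$, and let all other entries equal $s$.

Suppose instead that both signs occur. Since $H$ has no directed cycle, there is a real function $\pi$ on the rows and columns that strictly decreases along every oriented edge of $H$. Some row lies above some column, and some row lies below some column. So the interval spanned by the row values meets the interval spanned by the column values, say at $c$. Put $\alpha(a)=\pi(a)-c$ and $\beta(b)=c-\pi(b)$.

Now define
$$h(v,-\sigma_v)=\begin{cases}M,&v\ne i,\\0,&v=i,\end{cases}\qquad h(v,\sigma_v)=\begin{cases}-M,&v\ne j,\\0,&v=j.\end{cases}$$
Every $h(v,\cdot)$ is balanced. Since $h(j,\cdot)\ge0$ and $h(i,\cdot)\le0$, the maximum in (4) is nonnegative for every edge. Hence (4) holds on $H$.

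Let $e\in T\setminus H$. If $s_e=1$, the colour of $e$ differs from $\sigma$ at some $v\ne i$, and there $\zeta_e(v)=-\sigma_v$. If $s_e=-1$, the colour differs from $\sigma$ at some $v\ne j$, and there $\zeta_e(v)=\sigma_v$. In both cases the maximum in (4) equals $M$, so (4) holds. □

Taking $i=j$ gives a converse of Lemma 4.4 within a factor of two. The sharp constant comes from choosing $i$ and $j$ separately.

**Lemma 4.6.** *The set $T$ is admissible if either*

(a) $\nu(T)<2^{d-1}$, *or*

(b) $\nu(T)+9|T|/\sqrt d\le2^d$.

**Proof.** Fix signs and colours.

(a) The $2^{d-1}$ sets $T_\sigma\cup T_{\sigma^1}$ with $\sigma_1=1$ are disjoint, so one of them is a forest. A forest is not all of $[n]^2$, because $n\ge2$. Apply Lemma 4.5 with $i=j=1$.

(b) Put $\mu=\sqrt{d/8}$. If $|T|\le3\mu$, then $\nu(T)\le3\mu/4<2^{d-1}$ and (a) applies. So assume that $|T|>3\mu$.

Call a colour $\sigma$ *heavy* if $|T_\sigma|>\mu$, and *light* otherwise. At most $|T|/\mu$ colours are heavy. By double counting, at most $2|T|/\mu$ colours have $d/2$ or more heavy neighbours. At most $\nu(T)$ colour classes contain a cycle. Since $3\sqrt8<9$,
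$$\nu(T)+3|T|/\mu<2^d .$$
Hence there is a light colour $\sigma$ such that $T_\sigma$ is a forest and $\sigma$ has more than $d/2=4\mu^2$ light neighbours.

For an edge set $E$, let $\langle E\rangle$ be the set of edges of $K_{n,n}$ both of whose endpoints lie on edges of $E$. Then $|\langle E\rangle|\le|E|^2$, so $\langle E\rangle$ meets at most $|E|^2$ colour classes. We can therefore choose a light neighbour $\sigma^i$, and then a light neighbour $\sigma^j$, such that
$$T_{\sigma^i}\cap\langle T_\sigma\rangle=\varnothing,\qquad T_{\sigma^j}\cap\langle T_\sigma\cup T_{\sigma^i}\rangle=\varnothing.\tag{5}$$

Let $H$ be as in Lemma 4.5. It is not all of $[n]^2$, since $|H|\le3\mu<|T|$. Suppose that it contains a directed cycle $C$.

Both endpoints of a negative edge of $C$ lie on positive edges of $C$, and these belong to $T_\sigma\cup T_{\sigma^i}$. By (5), the negative edge is not in $T_{\sigma^j}$, so it is in $T_\sigma$. It follows that both endpoints of each positive edge of $C$ lie on edges of $T_\sigma$. By (5) again, the positive edge is not in $T_{\sigma^i}$, so it too is in $T_\sigma$. Thus $C$ lies in the forest $T_\sigma$, which is impossible. So Lemma 4.5 applies. □

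**Proof of Theorem 3.1.** Let $T$ be admissible. Repeatedly delete the edges of a cycle of length at most $2k$, until no such cycle is left. By Lemma 4.4 this takes at most $2^d-1$ steps, and at most $\operatorname{ex}_k(n)$ edges remain. Proposition 4.1 now gives the upper bound.

Let $m$ be the minimum in the lower bound. Since $m\le\operatorname{ex}_k(n)$, there is a set $T$ of $m$ edges with girth at least $2k+2$. It satisfies
$$\nu(T)+\frac{9m}{\sqrt d}\le\frac m{2k+2}\left(1+\frac{18(k+1)}{\sqrt d}\right)\le2^d .$$
By Lemma 4.6(b), $T$ is admissible, so $\tau(n,d)\ge m$. □

### 4.5. Euclidean dimension

**Proof of Theorem 3.2.** If the VC dimension equals $\dim L=6dn^2$, then so does the Euclidean dimension, by (1).

Suppose that the VC dimension is smaller. By Lemma 4.3, some demand $(z_u,s_u)_{u\in U}$ is met by no head. Define a nonzero linear functional on $L$ by
$$\lambda(f)=\sum_{u\in U}s_u\sum_{w,y}f(u,z_u,w,y).$$
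We show that every concept is the sign of a function in $\ker\lambda$, which gives $\operatorname{Edim}(\mathcal C_{n,d})\le\dim L-1$.

The constant concept $+1$ is the sign of $0$. By Lemma 4.1, any other concept is the sign of a nowhere vanishing $f\in K$. Its head satisfies $s_uF(u,z_u)\le0$ for some $u$. Because $p$ and $q$ are balanced, there are $w$ and $y_0$ with $s_uf(u,z_u,w,y_0)\le0$. This inequality is strict, since $f$ does not vanish.

Write $f=\xi_z-t_y$ on the block $(u,w)$. Add $s_uM$ to each of the four numbers $\xi_\pm,t_\pm$ whose value $c$ satisfies $s_u(c-\xi_{z_u})>0$, and leave the other blocks unchanged. The order of the four numbers is preserved, so the new function $f'\in L$ has the same strict signs as $f$. The number $t_{y_0}$ moves and $\xi_{z_u}$ does not. Hence $\lambda(f')\le\lambda(f)-M<0$.

Applying the same argument to $-f$ and negating the result gives $f''\in L$ with the same strict signs as $f$ and with $\lambda(f'')>0$. A convex combination of $f'$ and $f''$ lies in $\ker\lambda$ and represents the concept. This proves the equivalence.

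By Proposition 4.1, the equalities hold exactly when $[n]^2$ is admissible. We have $\lfloor n/2\rfloor^2\le\nu([n]^2)\le n^2/4$, where the lower bound comes from disjoint $2\times2$ squares. The remaining assertions follow from Lemmas 4.4 and 4.6. □

### 4.6. Nonexistence of formulas

**Proof of Corollary 3.2.** (a) A polynomial $\Phi$ as in the statement would give a nonzero polynomial relation among $n$, $d$ and $\tau(n,d)$. Fix an irrational $\delta\in(1/2,2/3)$, put $n=\lceil2^{\delta d}\rceil$, and let $d\to\infty$. By (2), Corollary 3.1 applies with $k=1$, so $\tau\sim4\cdot2^d$. Thus
$$n^id^j\tau^l\sim4^l\,d^j\,2^{(\delta i+l)d}.$$
Different triples $(i,j,l)$ give different orders of growth. So one monomial of the relation dominates all the others, which is a contradiction.

(b) Consider the region $\Gamma=\{d\ge d_0,\ n\ge2^{d/4}\}$. If $d_0$ is large enough, a given nonzero polynomial in $(n,d)$ has a constant nonzero sign on $\Gamma$, because its term of highest degree in $n$ dominates there.

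Suppose that one of the two dimensions is piecewise quasi-polynomial, and let $m$ be a common multiple of the moduli involved. For large $d_0$, the set $\Gamma\cap(m\mathbb Z)^2$ lies in a single part. On it, the difference between $6dn^2$ and the dimension is a polynomial $\Psi$. By Theorem 3.2, $\Psi$ vanishes at the points of this set with $n\le2^{d/2}$. Such points exist with arbitrarily large $d$, so $\Psi$ is the zero polynomial. But Theorem 3.2 also gives $\Psi>0$ at the points with $\lfloor n/2\rfloor^2\ge2^d$. This is a contradiction. □

**Remark 4.1.** The examples can be made binary when $n=2^r$ and $d=2^l$. Replace each of $X_1,X_2,X_3$ by a complete acyclic graph on its bits, and replace each edge by all edges between the corresponding bits. The positive distributions do not change. So Theorems 3.1 and 3.2 also hold for these binary networks, which have $2r+l+3$ vertices.

## 5. Application to the girth conjecture

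Theorem 3.1 can be read in reverse, to recover the extremal numbers from the VC dimension. Let $D_k(n)$ be the largest number $2^d$, with $d\ge2$, such that
$$\operatorname{VCdim}(\mathcal C_{n,d})\ge(6d-1)n^2+(2k+1)2^d .\tag{6}$$

**Theorem 5.1.** *Fix $k\ge1$. For all sufficiently large $n$, the number $D_k(n)$ exists and*
$$D_k(n)\le\operatorname{ex}_k(n)<(4k+2)\,D_k(n).$$
*In particular, the Erdős girth conjecture holds for $k$ if and only if there is $c>0$ such that, for every large $n$, inequality (6) holds for some $d$ with $2^d\ge c\,n^{1+1/k}$.*

**Proof.** If (6) holds, the upper bound of Theorem 3.1 gives $(2k+1)2^d\le\operatorname{ex}_k(n)+2k\,2^d$. So $2^d\le\operatorname{ex}_k(n)$.

Now let $d$ be the largest integer with $(2k+1)2^d\le\operatorname{ex}_k(n)$. Since $\operatorname{ex}_k(n)\ge n$, for large $n$ we have $\sqrt d\ge18(k+1)(2k+1)$. Both entries of the minimum in Theorem 3.1 are then at least $(2k+1)2^d$, so (6) holds. By the choice of $d$, we have $\operatorname{ex}_k(n)<(4k+2)2^d\le(4k+2)D_k(n)$. □

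When $d$ is fixed and $n$ is large, a different extremal function appears. Erdős and Pósa [5] proved that, for $t\ge2$, the maximum of the number of edges minus the number of vertices, over all multigraphs without $t$ edge-disjoint cycles, is $\Theta(t\log t)$.

**Corollary 5.1.** *There are absolute constants $c_1,c_2>0$ such that, for every $d\ge2$ and all $n$ sufficiently large in terms of $d$,*
$$c_1\,d\,2^d\le\operatorname{VCdim}(\mathcal C_{n,d})-(6d-1)n^2-2n\le c_2\,d\,2^d .$$

**Proof.** The upper bound follows from Proposition 4.1, Lemma 4.4 and the Erdős–Pósa theorem with $t=2^d$.

For the lower bound, take an extremal multigraph for $t=2^{d-1}$ and replace every edge by a path of length four. The result is simple and bipartite. Attach pendant vertices until both sides have $n$ vertices. Neither operation changes the largest number of edge-disjoint cycles or the excess of edges over vertices. Lemma 4.6(a) and Proposition 4.1 complete the proof. □

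## 6. Discussion

The theorem of Li and Yang reduces the complexity of a Markov network classifier to the rank of a matrix, and so to a polynomial in the levels. The network $\mathcal N(n,d)$ shows how far such a result can be extended. For Bayesian networks, even the attainment of the toric bound can depend on an exponential comparison between levels. No family of ideals whose dimension is piecewise quasi-polynomial in the levels can give either dimension in general. Any exact expression for the VC dimension of this one network would determine the order of growth of $\operatorname{ex}_k(n)$ for every $k$.

These obstructions concern exact values. Both dimensions of $\mathcal C_{n,d}$ lie between $(6d-1)n^2$ and $6dn^2$, so the toric bound remains accurate enough here for estimating generalization error.

We have not determined the Euclidean dimension beyond the threshold of Theorem 3.2, and we do not know whether it also depends on girth. Nor do we know whether six vertices are needed for a VC dimension that is not piecewise quasi-polynomial.

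## References

[1] N. Alon, S. Moran, A. Yehudayoff, Sign rank versus VC dimension, arXiv:1503.07648.

[2] C.T. Benson, Minimal regular graphs of girths eight and twelve, Canad. J. Math. 18 (1966) 1091–1094.

[3] J.A. Bondy, M. Simonovits, Cycles of even length in graphs, J. Combin. Theory Ser. B 16 (1974) 97–105.

[4] P. Erdős, Extremal problems in graph theory, in: Theory of Graphs and its Applications (Smolenice, 1963), Prague, 1964, pp. 29–36.

[5] P. Erdős, L. Pósa, On the maximal number of disjoint circuits of a graph, Publ. Math. Debrecen 9 (1962) 3–12.

[6] Z. Füredi, M. Simonovits, The history of degenerate (bipartite) extremal graph problems, in: Erdős Centennial, Springer, 2013, pp. 169–264.

[7] D. Geiger, C. Meek, B. Sturmfels, On the toric algebra of graphical models, Ann. Stat. 34 (2006) 1463–1492.

[8] S. Hoşten, S. Sullivant, Gröbner bases and polyhedral geometry of reducible and cyclic models, J. Combin. Theory Ser. A 100 (2002) 277–301.

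[9] B. Li, Y. Yang, Complexity of concept classes induced by discrete Markov networks and Bayesian networks, Pattern Recognit. 82 (2018) 31–37.

[10] A. Nakamura, M. Schmitt, N. Schmitt, H.U. Simon, Inner product spaces for Bayesian networks, J. Mach. Learn. Res. 6 (2005) 1383–1403.

[11] G. Varando, C. Bielza, P. Larrañaga, Decision boundary for discrete Bayesian network classifiers, J. Mach. Learn. Res. 16 (2015) 2725–2749.

[12] P. Wocjan, D. Janzing, T. Beth, Required sample size for learning sparse Bayesian networks with many variables, arXiv:cs/0204052.

[13] Y. Yang, Y. Wu, On the properties of concept classes induced by multivalued Bayesian networks, Inf. Sci. 184 (2012) 155–165.

[14] Y. Yang, Y. Wu, VE dimension induced by Bayesian networks over the Boolean domain, Pattern Anal. Appl. 17 (2014) 799–807.
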